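\documentclass[envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\net}{\mathfrak{N}}
\newcommand{\hp}{\sim_{hpb}}
\newcommand{\hhp}{\sim_{hhpb}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\eos}{\hfill$\triangleleft$}

\begin{document}
\title{Hereditary History-Preserving Bisimilarity Is Undecidable for Live and Safe Free-Choice Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study hereditary history-preserving bisimilarity (hhpb) on finite, labelled, safe \emph{free-choice} Petri nets. We show that hhpb is \emph{undecidable}, in fact $\Pi^0_1$-complete, even when the nets are connected, \emph{live} and reversible. The nets in this reduction have auto-concurrency. We also show that hhpb is $\Pi^0_1$-complete on safe free-choice nets \emph{without auto-concurrency}, when liveness is not required; this answers a question of Gutierrez about his class of $\Xi$-systems. Hence hhpb coincides with no decidable equivalence on either class. The first result rests on a backtracking game that is sound and complete for the non-termination of counter machines, and on a way of storing data in the causal order of a net instead of in its markings. Finally, we give two acyclic, safe free-choice nets without auto-concurrency that are equivalent in Gutierrez's trace fixpoint logic and yet are not history-preserving bisimilar, which refutes two of his conjectures.
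\end{abstract}

\section{Introduction}\label{intro}

Partial order models of concurrency record how the events of a computation depend on each other. Two bisimulation equivalences are standard for such models. \emph{History-preserving} bisimilarity (hpb \cite{rt}) asks that matching computations have the same causal order. \emph{Hereditary} history-preserving bisimilarity (hhpb \cite{bed,jnw}) asks, in addition, that the match survive when events are undone. On finite safe Petri nets the former is decidable \cite{vog,jm} and the latter is not \cite{jns}. One would like to know which feature of a concurrent system is responsible for this difference.

An obvious suspect is \emph{confusion}, the interference of a concurrent event with a choice. Free-choice nets exclude confusion by their structure, and live and safe free-choice nets have a particularly rich theory \cite{de}. Fr\"oschle showed that hpb and hhpb differ on free-choice nets, but coincide on a subclass of the live ones \cite{frothesis,froipl}. Gutierrez \cite{gut} then studied decidable logical equivalences on the class of $\Xi$-systems, which contains the free-choice systems without auto-concurrency. He left open whether hhpb itself is decidable on that class. To our knowledge, the decidability of hhpb has been open for safe free-choice nets, live or not.

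Our main result (Theorem \ref{main}) is that hhpb is undecidable for finite labelled free-choice nets that are connected, live, safe and reversible, with auto-concurrency allowed. There are two obstacles to such a result. First, the markings of these nets are a poor memory: if a choice is delayed until nothing else can happen, the marking reached does not depend on what happened before \cite{ghm}. We therefore keep data in the causal order, as the pattern in which equally labelled events depend on earlier ones. Second, whatever a live net can do once it can do again. The attacker in the bisimulation game can thus pile up many commitments of the defender, and might play them against each other. We arrange that a commitment left behind in the history disconnects later ones from the simulated computation.

We then consider safe free-choice nets without auto-concurrency, no longer asking for liveness, and show that hhpb is undecidable there too (Theorem \ref{second}). This answers the question about $\Xi$-systems. For the same class of nets, Gutierrez conjectured that two of his logics induce exactly hpb. We refute both conjectures with one small example (Proposition \ref{conj}).

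The paper is organised as follows. Section \ref{pre} recalls nets and the two equivalences. Section \ref{views} shows that a non-terminating counter machine admits consistent answers to local questions. Section \ref{game} turns this into a backtracking game, and Section \ref{live} realises that game in live free-choice nets. Section \ref{noauto} treats nets without auto-concurrency. Section \ref{rel} discusses related work and Section \ref{conc} concludes.

\section{Preliminaries}\label{pre}

In this section we fix the models and equivalences that we study. Bits are always added in $\ZZ_2$.

\subsection{Nets and Their Partial Order Semantics}

A \emph{net} has finite sets of places and transitions, and an initial marking. Each transition has a label, a non-empty set of input places and a set of output places. It is enabled when all its inputs hold a token, and it fires by removing a token from each input and adding one to each output.

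\begin{defn}\upshape
A net is \emph{safe} if no reachable marking has two tokens on a place. It is \emph{live} if from every reachable marking every transition can become enabled, and \emph{reversible} if the initial marking can be reached from every reachable marking. It is \emph{free-choice} if a place that is an input of several transitions is always the only input of each of them.\eos
\end{defn}

This is the strict notion of free choice, used in \cite{gut}. Our results therefore hold for the more liberal notion of \cite{de} as well.

A safe net unfolds into a labelled event structure \cite{npw}. Its finite \emph{configurations} are the partially ordered runs of the net. The events of a run are occurrences of transitions, the \emph{direct causes} of an event are the events that produced the tokens it consumes, and the causal order is generated by direct causes. A net has \emph{auto-concurrency} if some configuration contains two incomparable events with the same label.

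\subsection{History-Preserving Bisimulation Games}

\begin{defn}\upshape
An \emph{hp bisimulation} between safe nets $\net$ and $\net'$ is a set $\mathcal R$ of triples $(C,f,C')$, where $C$ and $C'$ are configurations of $\net$ and $\net'$ and $f:C\to C'$ is a label-preserving order isomorphism, such that:
\begin{itemize}
\item the empty triple is in $\mathcal R$;
\item if $(C,f,C')\in\mathcal R$ and one of $C,C'$ is extended by an event, then the other one and $f$ can be extended to give a triple of $\mathcal R$.
\end{itemize}
It is an \emph{hhp bisimulation} if it is also closed under restricting $f$ to downward closed subsets of $C$. We write $\net\hp\net'$ and $\net\hhp\net'$ when such sets exist.\eos
\end{defn}

As a game \cite{nc}, Adam adds or undoes events and Eve must follow him in the other net. This game is effective and finitely branching, and Eve wins all infinite plays. By K\"onig's lemma, if Adam can win then he can do so within some finite number of rounds, for which one can search. So we have:

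\begin{fact}\label{upper}
On finite safe nets, $\hhp$ is in $\Pi^0_1$.
\end{fact}

\section{Local Views of Counter Machines}\label{views}

In both reductions Adam holds a few control states and counter values of a machine, and Eve must attach bits to them. In this section we show how she can do so consistently when the machine does not halt. The two counters are indexed by $\sigma\in\{1,2\}$, which we call a \emph{side}.

\subsection{Tame Machines}

\begin{defn}\upshape
A \emph{machine} is a finite directed graph $(Q,E)$ without loops, with two distinct states $q_0,q_h$ and, for each side $\sigma$, a displacement $d_\sigma:E\to\{-1,0,1\}$, a residue $\rho_\sigma:Q\to\ZZ_3$ and a set $Z_\sigma\subseteq Q$. We require $\rho_\sigma(q')=\rho_\sigma(q)+d_\sigma(q,q')$ for all $(q,q')\in E$.

A pair $(q,i)\in Q\times\NN$ is \emph{$\sigma$-valid} if $i\equiv\rho_\sigma(q) \pmod 3$, and $i=0$ in case $q\in Z_\sigma$. A \emph{snapshot} is a triple $(q,i_1,i_2)$ in which each $(q,i_\sigma)$ is $\sigma$-valid. An edge $e=(q,q')$ gives a \emph{step} from $(q,i_1,i_2)$ to $(q',i_1+d_1(e),i_2+d_2(e))$ whenever both are snapshots.\eos
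\end{defn}

Let $s_0=(q_0,0,0)$ and $s_h=(q_h,0,0)$. For a snapshot $s$, put $\chi(s)=0$ if $s_h$ is reachable from $s$, and $\chi(s)=1$ otherwise. The machine \emph{halts} if $\chi(s_0)=0$. Two states are \emph{close} if their distance in $(Q,E)$, ignoring directions, is at most two.

\begin{defn}\upshape
A machine is \emph{tame} if the following hold.
\begin{itemize}
\item \textbf{T1}. Both $s_0$ and $s_h$ are snapshots.
\item \textbf{T2}. If $q,q'$ are close, then any two snapshots $(q,i_1,i_2)$ and $(q',j_1,j_2)$ with $|i_1-j_1|\le1$ and $|i_2-j_2|\le 1$ have the same value of $\chi$.
\item \textbf{T3}. If $q,q'$ are close, $(q,i)$ is $1$-valid and $(q',j)$ is $2$-valid, then $(q,i,j)$ or $(q',i,j)$ is a snapshot.
\item \textbf{T4}. Every state close to $q_0$ or to $q_h$ lies in $Z_1\cap Z_2$.\eos
\end{itemize}
\end{defn}

\begin{lem}\label{tame}
The halting problem for tame machines is $\Sigma^0_1$-hard.
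\end{lem}
\begin{proof}
Take a deterministic two-counter program that starts with empty counters and empties them before it stops. Halting is $\Sigma^0_1$-complete for such programs \cite{min}. An instruction either increments a counter, or has a zero branch and a decrementing branch for one counter.

Replace each increment and each branch by a path $p_0\to p_1\to\dots\to p_5$ between its two program labels, with fresh inner states. To increment or decrement counter $\sigma$, put $d_\sigma(p_0,p_1)=\pm1$. For a zero branch, put $p_1,p_2$ in $Z_\sigma$. Add such a path from a fresh state $q_0$ to the first label, with $p_0,p_1,p_2\in Z_1\cap Z_2$. Add another from the stopping label to a fresh state $q_h$, with $p_3,p_4,p_5\in Z_1\cap Z_2$. All other displacements are zero. By inspection, every undirected simple path with at most two edges has these properties:
\begin{enumerate}
\item[(a)] At most one edge has a non-zero displacement.
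\item[(b)] If it has a middle state and that state is in $Z_\sigma$, then one of its ends is in $Z_\sigma$ and all its displacements are zero.
\item[(c)] Either for some $\sigma$ it avoids $Z_\sigma$ and $d_\sigma$ vanishes on it, or all its displacements are zero and each of its states is in both or neither of $Z_1,Z_2$.
\end{enumerate}
Finally, pair each state with two residues modulo $3$, which the edges update by their displacements, and take the copies of $q_0,q_h$ with residues zero. This preserves (a)--(c). Conditions T1 and T4 hold, and the machine halts iff the program does. Every snapshot has at most one successor and $s_h$ has none, so $\chi$ has the same value at both ends of a step.

For T2, take a shortest undirected path from $q$ to $q'$. By (a), its signed displacement on counter $\sigma$ lies in $\{-1,0,1\}$. It is congruent to $j_\sigma-i_\sigma$ modulo $3$, and hence equal to it. If the path has a middle state, give that state the counters of an end to which it is joined by an edge without displacement. By (b), this is a snapshot. So the two given snapshots are joined by at most two steps, taken in either direction.

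For T3, apply (c) to the same path. In the first case, $(q,j)$ is $2$-valid if $\sigma=2$, and $(q',i)$ is $1$-valid if $\sigma=1$. In the second case, either $q\notin Z_2$ and $(q,j)$ is $2$-valid, or $q\in Z_1$, so that $i=0$ and $(q',i)$ is $1$-valid.
\qed
\end{proof}

From now on a tame machine is fixed.

\subsection{Views and Potentials}

\begin{defn}\upshape
A \emph{view} is a triple $W=(U_1,U_2,F)$. Here $U_\sigma$ is a set of $\sigma$-valid pairs whose counter values differ by at most one, and $F\subseteq E$ has at most two edges. Views are ordered by componentwise inclusion.\eos
\end{defn}

Let $U^+_\sigma=U_\sigma\cup\{(q_0,0),(q_h,0)\}$. A \emph{component} of $W$ is a connected component of $(Q,F)$, ignoring directions. Any two states of a component are close. A component $K$ is \emph{tied} if each of $U_1^+$ and $U_2^+$ has a pair with its state in $K$. A \emph{witness} for $K$ is a snapshot $(q,i_1,i_2)$ such that $q\in K$ and each $i_\sigma$ is the counter value of a pair of $U^+_\sigma$ with its state in $K$.

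By T3, every tied component $K$ has a witness. The pairs of $U_\sigma^+$ with states in $K$ have counter values that differ by at most one: if $K$ contains $q_0$ or $q_h$ they are all zero by T4, and otherwise the pairs are in $U_\sigma$. So, by T2, all witnesses for $K$ have the same value of $\chi$. We call it $\chi_W(K)$.

\begin{defn}\upshape
A \emph{potential} for $W$ is a pair $\varphi$ of maps $\varphi_1,\varphi_2:Q\to\ZZ_2$ such that:
\begin{itemize}
\item \textbf{P1}. $\varphi_1(q_0)=1$ and $\varphi_2(q_0)=\varphi_1(q_h)=\varphi_2(q_h)=0$.
\item \textbf{P2}. The sum $\varphi_1+\varphi_2$ is constant on each component $K$, and equals $\chi_W(K)$ if $K$ is tied.\eos
\end{itemize}
\end{defn}

\begin{lem}\label{pot}
Suppose that the machine does not halt, and let $W=(U_1,U_2,F)$ and $W'$ be views with $W\subseteq W'$.
\begin{enumerate}
\item The empty view has a potential.
\item Every potential for $W'$ is a potential for $W$.
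\item For every potential $\varphi$ for $W$ there is a potential $\varphi'$ for $W'$ such that, on both sides, $\varphi'_\sigma(q)=\varphi_\sigma(q)$ for $(q,i)\in U_\sigma$ and $\varphi'_\sigma(q)+\varphi'_\sigma(q')=\varphi_\sigma(q)+\varphi_\sigma(q')$ for $(q,q')\in F$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The tied components are $\{q_0\}$ and $\{q_h\}$, and $\chi(s_0)=1$, $\chi(s_h)=0$. Take $\varphi_1(q_0)=1$ and all other values zero.

(2) Each component $K$ of $W$ lies in a component $K'$ of $W'$, and a witness for $K$ is a witness for $K'$. So if $K$ is tied, then $K'$ is tied and $\chi_W(K)=\chi_{W'}(K')$.

(3) For a component $K'$ of $W'$, let $c(K')$ be $\chi_{W'}(K')$ if $K'$ is tied, and $0$ otherwise. Consider a component $K\subseteq K'$ of $W$. If $K$ is tied, then $\varphi_1+\varphi_2=c(K')$ on $K$ already. If not, some $U_\sigma^+$ has no state in $K$. Add a constant to that $\varphi_\sigma$ on $K$ so that the sum becomes $c(K')$. These changes preserve P1 and the quantities named in the statement.
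\qed
\end{proof}

\section{A Backtracking Game for Counter Machines}\label{game}

In this section we define the \emph{window game}, which contains the combinatorial part of the main reduction. Adam writes and erases questions on two tapes, and Eve answers with bits. Her answers are checked on windows of four cells of one tape, and at meetings between the tapes. No rule stops Adam from filling a tape with arbitrary questions.

\subsection{Boards and Rules}

A \emph{cell} is a pair $(\sigma,n)$ of a side and a number $n\in\NN$. There are three kinds of \emph{questions}:
\begin{itemize}
\item $\kw{tick}(\kappa)$, for $1\le\kappa\le24$, which has \emph{clock} $\kappa$ and carries no state;
\item $\kw{mark}(q)$, for $q\in Q$, which has no clock and \emph{carries} $q$;
\item $\kw{call}(q,q')$, for $(q,q')\in E$, which has clock $0$ and carries $q$ and $q'$.
\end{itemize}
Calls are allowed only in cells $(\sigma,n)$ with $5\mid n$. Marks and calls are \emph{carriers}.

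Clocks count along a lasso. For $m\in\NN$, let $[m]=m$ if $m\le 24$, and otherwise let $[m]$ be the number in $\{10,\dots,24\}$ congruent to $m$ modulo $15$. Then $[m+1]=[[m]+1]$, and
\begin{equation}\label{clock}
(q,\fl{([m]+2)/5})\text{ is $\sigma$-valid}\iff(q,\fl{(m+2)/5})\text{ is $\sigma$-valid},
\end{equation}
because the two counter values are equal, or else positive and congruent modulo $3$.

\begin{defn}\upshape
Let finitely many cells be occupied by questions. The \emph{epoch} of $(\sigma,n)$ is the number of calls in the cells $(\sigma,m)$ with $m\le n-2$. We have a \emph{board} if, for each occupied cell $(\sigma,n)$:
\begin{itemize}
\item \textbf{B1}. All cells $(\sigma,m)$ with $m\le n-2$ are occupied.
\item \textbf{B2}. If its epoch is $k$, then the other side has at least $k$ calls.
\end{itemize}
A \emph{position} is a board together with one bit, the \emph{answer}, for each occupied cell and each state carried there.\eos
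\end{defn}

Thus adjacent cells can be filled in either order, and a call soon blocks its side until the other side calls too. By B1, the epoch of a cell, and the property of being the $k$-th call of a side, are the same in all sub-boards containing that cell.

\begin{defn}\label{legal}\upshape
A \emph{window} consists of four occupied cells $n-3,\dots,n$ of one side $\sigma$. A position is \emph{legal} if it satisfies the following equations.
\begin{itemize}
\item (Link) Suppose that in a window cell $n-3$ has a clock $\kappa$, cell $n-2$ holds $\kw{tick}([\kappa+1])$, cells $n-1$ and $n$ both carry $q$, and $(q,\fl{(\kappa+2)/5})$ is $\sigma$-valid. Then the two answers for $q$ sum to $0$. We call cells $n-1$ and $n$ \emph{linked}.
\item (Pin) Suppose that in a window cell $n-2$ holds a call and cell $n$ holds $\kw{mark}(q)$ with $q\in\{q_0,q_h\}$. Then the answer in cell $n$ is $1$ if $(\sigma,q)=(1,q_0)$, and $0$ otherwise.
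\item (Rendezvous) If the $k$-th calls of the two sides are the same question, then their four answers sum to $0$.
\end{itemize}
A \emph{winning strategy} for Eve is a set $\mathcal S$ of legal positions that contains the empty position, is closed under restriction to sub-boards, and has the following extension property. Whenever the board of a position in $\mathcal S$ is extended by one question to a board, the new question has answers that keep the position in $\mathcal S$.\eos
\end{defn}

Adjacent cells cannot both hold calls, so they share at most one state. Hence each window gives at most one equation.

\subsection{Soundness and Completeness}

\begin{lem}\label{sound}
\emph{\textbf{(Soundness)}} If the machine halts, then Eve has no winning strategy in the window game.
\end{lem}
\begin{proof}
Suppose that she has one. On both sides Adam writes ticks in cells $0,\dots,4$ and a call in cell $5$. Call $n-5$ the offset of cell $n$. A side \emph{rests} at $m\ge2$ if the remainder of its tape is as follows.
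\begin{center}
\begin{tabular}{c|c|c|c|c|c}
offset & $0$ & $1,\dots,m-2$ & $m-1$ & $m$ & $>m$\\ \hline
content~ & ~call~ & ~$\kw{tick}([1]),\dots,\kw{tick}([m-2])$~ & ~empty~ & ~a carrier~ & ~empty
\end{tabular}
\end{center}
Adam can move a side from rest at $m$ to rest at $m+1$. He writes $\kw{tick}([m-1])$ at offset $m-1$, writes a new carrier at $m+1$, and erases the old one. He can also move from $m+1$ to $m$, by writing a new carrier at $m$ and then erasing offsets $m+1$ and $m-1$. All cells involved have epoch at most $1$, so every stage is a board. If both carriers carry $q$ and $(q,\fl{m/5})$ is $\sigma$-valid, then by (\ref{clock}) they are linked while both are present. So if $(q,i)$ is $\sigma$-valid, Adam can transport the answer for $q$, unchanged, between any offsets $m\geq 2$ in the interval $[5i,5i+5]$.

We claim that for each snapshot $(q,i_1,i_2)$ on the run from $s_0$, he can make each side $\sigma$ rest at $5i_\sigma+2$ with carrier $\kw{mark}(q)$, so that the two answers sum to $1$. For $s_0$ this follows from (Pin), which applies once he temporarily writes a tick at offset $1$. Consider a step to $(q',j_1,j_2)$. The offset $h_\sigma=5\min(i_\sigma,j_\sigma)+5$ lies in both $[5i_\sigma,5i_\sigma+5]$ and $[5j_\sigma,5j_\sigma+5]$. On each side Adam transports the answer for $q$ to $h_\sigma$, using marks on the way and $\kw{call}(q,q')$ at $h_\sigma$. These are the second calls of the two sides, so by (Rendezvous) their answers for $q'$ also sum to $1$. He then transports the answers for $q'$ to the offsets $5j_\sigma+2$, using marks.

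At $s_h$ the two answers sum to $1$, whereas (Pin) forces both to be $0$. This is a contradiction.
\qed
\end{proof}

For the converse, Eve must also survive when Adam leaves carriers behind, writes false clocks, or completes further meetings. She does so by consulting a potential only where the tape looks as it does in the proof above.

\begin{lem}\label{complete}
\emph{\textbf{(Completeness)}} If the machine does not halt, then Eve has a winning strategy in the window game.
\end{lem}
\begin{proof}
Let $(\sigma,n)$ be an occupied cell of epoch $k\ge1$, and let $(\sigma,p)$ hold the $k$-th call of its side. The \emph{offset} of the cell is $m=n-p\ge2$. The cell is \emph{clean} if $(\sigma,p+j)$ holds $\kw{tick}([j])$ for all $1\le j\le m-2$. Cells of epoch $0$ are not clean. By B1, being clean is the same in all sub-boards containing the cell. A clean cell \emph{contributes} each $\sigma$-valid pair $(q,i)$ such that it carries $q$ and $i\in\{\fl{(m-1)/5},\fl{m/5}\}$.

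For each epoch $k$ define $W_k=(U_1,U_2,F)$. Here $U_\sigma$ consists of the pairs contributed by cells of side $\sigma$ and epoch $k$, and $F$ consists of the edges named by calls of epoch $k$, clean or not. Each side has at most one call of epoch $k$. Two clean carriers of the same side and epoch must be adjacent, so the counter values in $U_\sigma$ differ by at most one. Hence $W_k$ is a view, and it grows with the board.

We need two facts about links.
\begin{enumerate}
\item[(a)] \emph{A cell is linked to at most one other cell.} A link between $n$ and $n+1$ needs a tick in cell $n-1$, and a link between $n-1$ and $n$ needs a carrier there.
\item[(b)] \emph{Linked cells have the same epoch, and both or neither are clean. If they are clean, each contributes a pair with the shared state.} Let $n-1$ and $n$ be linked. Since $n-2$ holds a tick, their epochs agree, and $n-1$ is clean if $n$ is. Conversely, let $n-1$ be clean with offset $m$. Then cell $n-3$ has clock $[m-2]$, so cell $n-2$ holds $\kw{tick}([m-1])$ and $n$ is clean. By (\ref{clock}), both cells contribute $(q,\fl{m/5})$, where $q$ is the shared state.
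\end{enumerate}

Let $\mathcal S$ be the set of positions that satisfy all link equations and in which each $W_k$ has a potential $\varphi$ such that:
\begin{enumerate}
\item[(i)] if a cell of side $\sigma$ and epoch $k$ contributes $(q,i)$, then its answer for $q$ is $\varphi_\sigma(q)$;
\item[(ii)] the answers to a question $\kw{call}(q,q')$ of side $\sigma$ and epoch $k$ sum to $\varphi_\sigma(q)+\varphi_\sigma(q')$.
\end{enumerate}
These positions are legal. The mark in a pin equation has offset $2$, so it is clean and contributes $(q,0)$; then (i) and P1 apply. The rendezvous equations follow from (ii) and P2. By parts 1 and 2 of Lemma \ref{pot}, $\mathcal S$ contains the empty position and is closed under restriction.

Now let a question be added in a cell $(\sigma,n)$ of epoch $k$. Only $W_k$ changes. Part 3 of Lemma \ref{pot} gives a potential $\varphi'$ for the new view, with which (i) and (ii) still hold for the old cells. By B1, no cell of side $\sigma$ beyond $n+1$ is occupied. So in any new link equation the new cell is one of the two linked cells, and by (a) there is at most one such equation.

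Eve answers each state $q$ carried by the new cell with $\varphi'_\sigma(q)+c$, for a single bit $c$. This satisfies (ii) whatever $c$ is. If the cell is clean she takes $c=0$, which gives (i). Its link equation, if any, then holds by (b) and by (i) for the other cell. If the cell is not clean, (i) asks nothing of it, and she chooses $c$ to satisfy its link equation, if any.
\qed
\end{proof}

\section{Live Free-Choice Nets}\label{live}

In this section we build nets $\net^0$ and $\net^1$ whose hhpb game is equivalent to the window game. Filling a cell becomes a free choice of a \emph{value}, that is, a question together with one bit for each state it carries. Only the question is visible in the label. Eve's answers are the sums of corresponding bits in the two nets.

\subsection{Observing Choices through Causality}

To enforce an equation, the nets must reveal one function of several independent choices and nothing else about their bits. A separate transition for each combination of choices would leave unused tokens behind. Instead, the same set of equally labelled transitions will always fire, and the choices will only affect their causes.

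Let $V_1,\dots,V_k$ be finite non-empty sets, with $k\ge2$, and let $o:\prod_rV_r\to\ZZ_2$. Put $D=\{(r,v)\mid v\in V_r\}$ and $N=\prod_r|V_r|$, and define
\[
\Omega(o)=\Big\{(\tau,h)\ \Big|\ \tau\in\textstyle\prod_rV_r,\ \ h:D\to\ZZ_2,\ \ \sum_r h(r,\tau_r)=o(\tau)\Big\}.
\]
For $\omega=(\tau,h)$ write $\omega(r,v)=h(r,v)$. Given a set $I$ of indices and a tuple $v\in\prod_{r\in I}V_r$, the \emph{pattern} of $\omega$ on $v$ is $(\omega(r,v_r))_{r\in I}$.

\begin{lem}\label{pattern}
Let $\beta\in\ZZ_2^I$. If $I$ omits some index, then $N\,2^{|D|-|I|-1}$ elements of $\Omega(o)$ have pattern $\beta$ on $v$. If $I$ contains all indices, their number is
\[
(N-1)\,2^{|D|-k-1}+\begin{cases}2^{|D|-k}&\text{if }\sum_r\beta_r=o(v),\\ 0&\text{otherwise.}\end{cases}
\]
\end{lem}
\begin{proof}
Fix $\tau$. The pattern prescribes $|I|$ values of $h$. Unless $I$ contains all indices and $\tau=v$, the equation on $h$ involves a further value, and so it holds for exactly half of the $2^{|D|-|I|}$ candidates. In the remaining case it holds for all or none of them, as displayed.
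\qed
\end{proof}

So the numbers of elements with each pattern on a full tuple $v$ determine $o(v)$ and are determined by it. On a partial tuple they depend on neither $o$ nor $v$. Also, for each $(r,v)\in D$ some $\omega$ has $\omega(r,v)=1$.

\subsection{The Nets}

There are eleven \emph{meetings}. For each side $\sigma$ and each $j\in\ZZ_5$, the meeting $(\sigma,j)$ has four \emph{roles} $r=0,\dots,3$, where role $r$ ranges over the values allowed in cells $n\equiv j-r \pmod 5$. The meeting $*$ has two roles $1$ and $2$, which range over the values of calls. A value chosen on side $\sigma$ in a cell $n\equiv j \pmod 5$ \emph{feeds} role $r$ of $(\sigma,j+r)$, for $r=0,\dots,3$. If it is a call, it also feeds role $\sigma$ of $*$.

A full tuple $v$ of values for a meeting $\mu$ describes a window or a pair of calls. Its questions give at most one equation of Definition \ref{legal}. For $\varepsilon\in\{0,1\}$, let $o^\varepsilon_\mu(v)$ be the sum of the bits of $v$ named in that equation, plus $\varepsilon$ times its right-hand side. If there is no equation, let $o^\varepsilon_\mu(v)=0$. Then for tuples $v,v'$ with the same questions,
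\begin{equation}\label{obs}
\begin{gathered}
o^0_\mu(v)=o^1_\mu(v')\iff{}\\
\text{the sums of corresponding bits of $v$ and $v'$ satisfy the equation, if any.}
\end{gathered}
\end{equation}

\begin{defn}\upshape
The net $\net^\varepsilon$ has the places and transitions in the following table. Here $j\in\ZZ_5$, $v$ ranges over the appropriate values, and $\omega$ ranges over $\Omega(o^\varepsilon_\mu)$ for the meeting $\mu$ concerned.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{3.6cm}|p{6.2cm}|}
\hline
transition & inputs & outputs\\ \hline
$\kw{sel}_{\sigma,j,v}$ & $\mathit{ch}_{\sigma,j}$ & for each role $r$ of a meeting $\mu$ that $v$ feeds: $a_{\mu,r,v}$ and all $w_{\mu,r,\omega}$ with $\omega(r,v)=0$; also $\mathit{go}_{\sigma,j}$, unless $v$ is a call\\
$\kw{tag}_{\mu,r,v}$ & $a_{\mu,r,v}$ & all $w_{\mu,r,\omega}$ with $\omega(r,v)=1$\\
$\kw{probe}_{\mu,\omega}$ & $w_{\mu,r,\omega}$ for all roles $r$ & $u_{\mu,\omega}$\\
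$\kw{join}_{\sigma,j}$ & all $u_{(\sigma,j),\omega}$, $\mathit{go}_{\sigma,j}$, $\mathit{nx}_{\sigma,j}$ & $\mathit{nx}_{\sigma,j+1}$, $\mathit{ch}_{\sigma,j+2}$\\
$\kw{join}_{*}$ & all $u_{*,\omega}$ & $\mathit{go}_{1,0}$, $\mathit{go}_{2,0}$\\ \hline
\end{tabular}
\end{center}
The label of a transition is its name, except that a selection omits the bits of $v$, a tag omits $v$, and a probe omits $\omega$. On each side the initially marked places are $\mathit{ch}_{\sigma,0}$, $\mathit{ch}_{\sigma,1}$, $\mathit{nx}_{\sigma,0}$, and all $w_{(\sigma,j),r,\omega}$ with $0\le j<r\le3$.\eos
\end{defn}

The net is finite, connected and computable from the machine. Only the places $\mathit{ch}_{\sigma,j}$ are inputs of several transitions, and those transitions have no other input. So the net is free-choice.

To describe its runs, fix a value for every cell, with infinitely many calls on each side. Write $S_{\sigma,n}$ for the selection event of cell $(\sigma,n)$. Each meeting takes place in a sequence of \emph{sessions}. Session $(\sigma,n)$ belongs to the meeting $(\sigma,n\bmod5)$, and its \emph{participant} in role $r\le\min(n,3)$ is $S_{\sigma,n-r}$. For $n\le2$ the initial marking supplies the missing roles. Session $(*,k)$ belongs to $*$, and its participants are the selections of the two $k$-th calls. A session $\xi$ has a tag event $T_{\xi,r}$ for each participant, probe events $P_{\xi,\omega}$, and a join event $J_\xi$. Their direct causes are as follows.
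\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{10.2cm}|}
\hline
event & direct causes\\ \hline
$S_{\sigma,n}$ & $J_{\sigma,n-2}$, if $n\ge2$\\
$T_{\xi,r}$ & the participant of $\xi$ in role $r$\\
$P_{\xi,\omega}$ & for each participant, with role $r$ and value $v$: the tag $T_{\xi,r}$ if $\omega(r,v)=1$, and the participant itself otherwise\\
$J_{*,k}$ & all probes of $(*,k)$\\
$J_{\sigma,n}$ & all probes of $(\sigma,n)$; $J_{\sigma,n-1}$, if $n\ge1$; and $J_{*,k}$ if $S_{\sigma,n}$ is the $k$-th call of its side, or $S_{\sigma,n}$ if it is not a call\\ \hline
\end{tabular}
\end{center}

\begin{lem}\label{unfold}
The net $\net^\varepsilon$ is safe. As the values vary, its configurations are exactly the finite sets of the above events that are closed under direct causes. The questions selected in a configuration form a board, and every board arises in this way, with any choice of bits.
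\end{lem}
\begin{proof}
Trace causes back from $S_{\sigma,n}$, stopping at selections. One reaches exactly the $S_{\sigma,m}$ with $m\le n-2$ and the first $k$ calls of the other side, where $k$ is the epoch of $(\sigma,n)$. For each of these the pair (epoch, cell number) is lexicographically smaller. The remaining events have no cycle among themselves. So causality is acyclic and every event has a finite past. Moreover, the finite sets of selections that are closed under earlier selections are those satisfying B1 and B2.

Now unroll the net, making a separate copy of a place for each cell or session that uses it. Each copy is initially marked or filled by one event, and is emptied by one event, with the dependencies in the table. We claim that an event that fills a copy lies above the events that empty all earlier copies of the same place.

Every tag precedes some probe of its session. Hence $J_{\sigma,n}$ lies at or above all selections $S_{\sigma,m}$ and all events of sessions $(\sigma,m)$ with $m\le n$, and all events of the sessions of $*$ in which those selections participate. The copies of $w$, $a$, $u$ and $\mathit{go}$ for a session are filled at or above a participant $S_{\sigma,n}$ of it, and so above $J_{\sigma,n-2}$ if $n\geq2$. If the session is $(\sigma,n+r)$, earlier sessions of its meeting have numbers at most $n+r-5\le n-2$. If it is a session of $*$, earlier ones involve calls of side $\sigma$ in cells at most $n-5$. Finally, the copies of $\mathit{ch}$ and $\mathit{nx}$ for cell $n$ are filled by $J_{\sigma,n-2}$ and $J_{\sigma,n-1}$, and earlier copies are emptied by $S_{\sigma,m}$ and $J_{\sigma,m}$ with $m\le n-5$. This proves the claim. The initially marked copies have no earlier ones.

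So at most one copy of a place is marked at any time, and copies are filled in order. A transition with several inputs is the only consumer of each, and each has one copy per session of its meeting. When all of them are marked, the marked copies therefore belong to the first session in which that transition has not yet fired. By induction on their length, choosing each value when its cell is selected, the firing sequences of $\net^\varepsilon$ are exactly the images of those of the unrolled nets, with the same flow of tokens. The lemma follows.
\qed
\end{proof}

Given a board with values, its \emph{saturation} is the set of all events such that every selection at or below them belongs to that board. This is the largest configuration with those selections.

\begin{lem}\label{liveness}
The net $\net^\varepsilon$ is reversible and live.
\end{lem}
\begin{proof}
Every board extends to one in which, for some $L$, both sides occupy exactly the cells $0,\dots,5L-1$ and have equally many calls. In its saturation all joins $J_{\sigma,n}$ with $n<5L$ and all tags of selected cells have occurred. The tokens left are those of $\mathit{ch}$ for cells $5L$ and $5L+1$, of $\mathit{nx}$ for cell $5L$, and of $w$ for the roles $r>j$ of the sessions $(\sigma,5L+j)$, $j=0,1,2$. This is the initial marking, so the net is reversible. Every transition occurs in some such saturation, for suitable values. Together with reversibility, this gives liveness.
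\qed
\end{proof}

\subsection{From Games to Nets}

\begin{lem}\label{transfer}
\emph{\textbf{(Game correspondence)}} $\net^0\hhp\net^1$ iff Eve has a winning strategy in the window game.
\end{lem}
\begin{proof}
Let $\mathcal R$ be an hhp bisimulation and $(C,f,C')\in\mathcal R$. The selections whose labels mention $(\sigma,j)$ form an initial segment of the chain $S_{\sigma,j}<S_{\sigma,j+5}<\cdots$. So $f$ sends each selection to the selection of the same cell, with the same question. Adding corresponding bits gives a position. Let $\mathcal S$ be the set of these positions.

By Lemma \ref{unfold}, the downward closure of the selections of a sub-board contains no other selection. So $\mathcal S$ is closed under restriction. For the extension property, Adam extends $C$ to its saturation and then selects the new question, with any bits.

To see that the positions are legal, take a session $\xi$ of a meeting $\mu$ that has a participant in $C$ for every role. Let $v$ and $v'$ be their values in the two nets. Playing first in one net and then in the other, extend the triple until both configurations are saturated. A tag is determined by its label and its only immediate predecessor, so $f$ sends $T_{\xi,r}$ to $T_{\xi,r}$. A probe belongs to the last session of its meeting whose participants all lie below it. So $f$ restricts to a bijection between the probes of $\xi$ in the two nets.

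The tag $T_{\xi,r}$ directly causes only probes of $\xi$, and these are pairwise incomparable. Hence $T_{\xi,r}<P_{\xi,\omega}$ in $C$ iff $\omega(r,v_r)=1$, and likewise in $C'$. So the bijection preserves patterns. By Lemma \ref{pattern} we get $o^0_\mu(v)=o^1_\mu(v')$, and by (\ref{obs}) the equation of the session, if any, holds. Thus $\mathcal S$ is a winning strategy.

Conversely, let $\mathcal S$ be a winning strategy. Consider a meeting $\mu$ and tuples $v,v'$ on the same set of roles, which are either partial or satisfy $o^0_\mu(v)=o^1_\mu(v')$. By Lemma \ref{pattern}, we can fix once and for all a bijection
\[
\pi_{\mu,v,v'}:\Omega(o^0_\mu)\to\Omega(o^1_\mu)
\]
such that the pattern of $\omega$ on $v$ is the pattern of its image on $v'$.

Take two assignments of values to the same board, whose sums of bits form a position in $\mathcal S$. Define a map $g$ between their saturations in $\net^0$ and $\net^1$. It sends $P_{\xi,\omega}$ to $P_{\xi,\pi_{\mu,v,v'}(\omega)}$, where $\mu$ is the meeting of $\xi$ and $v,v'$ are the values of its participants. It sends every other event to the event with the same name. The required bijections exist by legality and (\ref{obs}). By the table of direct causes, $g$ is a label-preserving order isomorphism. Let $\mathcal R$ consist of the restrictions of all these maps $g$ to configurations.

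This set contains the empty triple and is hereditary. A probe lies above all participants of its session, so the image of an event under $g$ depends only on the values selected at or below it. Since $\mathcal S$ is closed under restriction, each triple $(C,f,C')\in\mathcal R$ is therefore a restriction of the map $g$ for its own board.

If Adam adds an event other than a selection, in either net, Eve replies according to $g$. If he adds a selection $S_{\sigma,n}$, then $\mathcal S$ supplies answers to its question. Eve selects the same question, adding these answers to his bits. Her selection is enabled, because $C$ and $C'$ contain the same joins and selected cells. The map $g$ for the larger board extends the old one, so the new triple is in $\mathcal R$.
\qed
\end{proof}

\begin{thm}\label{main}
\emph{\textbf{(Undecidability for live nets)}} The relation $\hhp$ is $\Pi^0_1$-complete on finite labelled free-choice nets that are connected, live, safe and reversible, with auto-concurrency allowed.
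\end{thm}
\begin{proof}
By Lemmas \ref{unfold} and \ref{liveness}, $\net^0$ and $\net^1$ belong to this class. By Lemmas \ref{sound}, \ref{complete} and \ref{transfer}, they are hhp bisimilar iff the machine does not halt. Lemma \ref{tame} and Fact \ref{upper} complete the proof.
\qed
\end{proof}

\section{Free-Choice Nets without Auto-Concurrency}\label{noauto}

The probes of Section \ref{live} are auto-concurrent. In this section we forbid auto-concurrency and drop liveness. This is the setting of the question and the conjectures in \cite{gut}.

\subsection{Undecidability}

Without liveness a mark can simply stop its side, and unused tokens do no harm. The potentials of Section \ref{views} can then be used directly.

In this subsection cell $n$ stands for the counter value $\fl{n/2}$. Let $\bar n=n$ for $n\le7$, and otherwise let $\bar n\in\{2,\dots,7\}$ be congruent to $n$ modulo $6$. Whether $(q,\fl{n/2})$ is $\sigma$-valid depends on $n$ only through $\bar n$. For each side $\sigma$ and each $0\le j\le 7$, the net $\mathfrak M^\varepsilon$ has these transitions:
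\begin{itemize}
\item $\kw{open}_{\sigma,j}$, with inputs $x_{\sigma,j},y_{\sigma,j}$ and output $\mathit{ch}_{\sigma,j}$;
\item $\kw{skip}_{\sigma,j}$, with input $\mathit{ch}_{\sigma,j}$ and outputs $x_{\sigma,\overline{j+2}}$ and $y_{\sigma,\overline{j+3}}$;
\item $\kw{mark}_{\sigma,j,q,b}$, with input $\mathit{ch}_{\sigma,j}$, for each $\sigma$-valid $(q,\fl{j/2})$ and each bit $b$.
\end{itemize}
The first two kinds are labelled by their names, and a mark is labelled $(\sigma,j,q)$. The initially marked places are $x_{\sigma,0},x_{\sigma,1},y_{\sigma,0},y_{\sigma,1},y_{\sigma,2}$.

A \emph{test} is a set $\Theta$ of mark labels of one of the following forms:
\begin{itemize}
\item (Pin) $\{(\sigma,0,q)\}$ with $q\in\{q_0,q_h\}$;
\item (Link) $\{(\sigma,j,q),(\sigma,j',q)\}$ with $j\ne j'$;
\item (Step) $\{(1,j_1,q),(1,j_1',q'),(2,j_2,q),(2,j_2',q')\}$ with $(q,q')\in E$.
\end{itemize}
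Let $c_\Theta=1$ for $\Theta=\{(1,0,q_0)\}$, and $c_\Theta=0$ for all other tests. For each test $\Theta$ and each $b:\Theta\to\ZZ_2$ with $\sum_\ell b(\ell)=\varepsilon c_\Theta$, add a transition labelled $\Theta$, with no outputs. For each $\ell\in\Theta$ it has an input place of its own, which is an output of the mark with label $\ell$ and bit $b(\ell)$. Marks have no other outputs.

\begin{lem}\label{simple}
The net $\mathfrak M^\varepsilon$ is safe and free-choice, and has no auto-concurrency. In every run each side has at most two marks, and two marks of a side are in adjacent cells.
\end{lem}
\begin{proof}
The free-choice condition is immediate. Unroll the net as in Lemma \ref{unfold}, with cell $n$ using the index $\bar n$. Cell $n$ is opened after the skips in those of the cells $n-2$ and $n-3$ that exist, and so, inductively, after skips in all cells up to $n-2$. This gives the statement about marks. Cells with the same index are at least six apart. Hence the places of the later cell are filled only after the earlier cell has been skipped, and the events of the two cells are causally ordered. Each mark label occurs at most once in a run. So each input place of a test is filled at most once, and each test label occurs at most once.
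\qed
\end{proof}

\begin{thm}\label{second}
\emph{\textbf{(Undecidability without auto-concurrency)}} The relation $\hhp$ is $\Pi^0_1$-complete on finite, safe, not necessarily live free-choice nets without auto-concurrency.
\end{thm}
\begin{proof}
By Lemmas \ref{tame} and \ref{simple} and Fact \ref{upper}, it suffices to show that $\mathfrak M^0\hhp\mathfrak M^1$ iff the machine does not halt. Equally labelled openings form chains, so an isomorphism between configurations preserves cells. The \emph{answer} at a mark is the sum of its bit and the bit of its image. When all marks of a test $\Theta$ are present, the two nets agree on whether a $\Theta$-event is possible iff the answers at these marks sum to $c_\Theta$. So this equation holds in every triple of an hhp bisimulation.

Suppose that the machine halts and that an hhp bisimulation exists. Say that a side rests at $n$ if it has skipped the cells up to $n-2$, has a mark in cell $n$, and has no other skip or mark. Adam can then add a mark in cell $n+1$, after skipping $n-1$, or in cell $n-1$. He can then undo the old mark and, in the second case, any skip in cell $n-2$, together with the events above them. The side now rests at the new cell.

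He starts with marks for $q_0$ in cell $0$ of both sides. By the pin tests their answers sum to $1$. For a step from $(q,i_1,i_2)$ to $(q',j_1,j_2)$, he chooses adjacent cells $n_\sigma,n'_\sigma$ with $\fl{n_\sigma/2}=i_\sigma$ and $\fl{n'_\sigma/2}=j_\sigma$. He moves the mark for $q$ to $n_\sigma$ if necessary, and a link test preserves its answer. He adds marks for $q'$ in the cells $n'_1$ and $n'_2$. By a step test their answers sum to $1$, and he comes to rest at them. At $s_h$, after moving both marks to cell $0$, this contradicts the pin tests.

Suppose now that the machine does not halt. The marks of a configuration give a view $(U_1,U_2,\emptyset)$, where a mark for $q$ in cell $(\sigma,n)$ puts $(q,\fl{n/2})$ in $U_\sigma$. Let $\mathcal R$ be the set of isomorphisms whose view has a potential $\varphi$ such that each mark for $q$ on side $\sigma$ has answer $\varphi_\sigma(q)$. By Lemma \ref{pot}, $\mathcal R$ contains the empty triple and is hereditary, and Eve can reply to a new mark in either net. She copies openings and skips.

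It remains to check the equations of the tests. Those of links are immediate, and those of pins follow from P1. For a step test, $\{q\}$ and $\{q'\}$ are tied components. By P2, the four answers sum to $\chi(q,i_1,i_2)+\chi(q',j_1,j_2)$, where the counter values are those of the four marks. This is $0$ by T2. So a test event is enabled in one net iff it is enabled in the other, and then the direct causes correspond.
\qed
\end{proof}

\begin{cor}
The relation $\hhp$ is undecidable on the finite $\Xi$-systems of \cite{gut}.
\end{cor}
\begin{proof}
By definition, every free-choice system without auto-concurrency is a $\Xi$-system.
\qed
\end{proof}

\begin{cor}\label{nocoin}
On the classes of Theorems \ref{main} and \ref{second}, hhpb is strictly finer than hpb, and than every level of the bounded backtracking hierarchy of \cite{fh}.
\end{cor}
\begin{proof}
Each of these equivalences contains hhpb and is decidable on finite safe nets \cite{vog,jm,fh}.
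\qed
\end{proof}

\subsection{Logical and Concurrent Equivalences}

We recall the fixpoint-free part of trace fixpoint logic $\mathbb L_\mu$ \cite{gut}, which defines its equivalence $\sim_{\mathbb L_\mu}$. Two transitions that are enabled together, or fire in succession, are \emph{independent} if no place is an input or output of both. Formulae are evaluated at pairs $(R,t)$. Here $t$ is the last transition fired; initially it is a dummy on which all enabled transitions depend. The set $R$ consists of all enabled transitions, or of a maximal non-empty set of pairwise independent ones.

There are boolean connectives and three modalities. The formula $\langle a\rangle_c\phi$ (resp.\ $\langle a\rangle_{nc}\phi$) holds if some $a$-labelled $r\in R$ that depends on $t$ (resp.\ is independent of $t$) leads to a pair $(R',r)$ satisfying $\phi$, where $R'$ contains all transitions enabled after $r$. The formula $\langle\otimes\rangle\phi$ holds if $(R',t)$ satisfies $\phi$ for some maximal non-empty independent $R'\subseteq R$.

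It is conjectured in \cite[Section 3]{gut} that $\mathbb L_\mu$, and also its fragment $\mathcal L^\otimes_\mu$, induce exactly hpb on free-choice systems without auto-concurrency.

\begin{prop}\label{conj}
There are finite, acyclic, safe free-choice nets $\mathfrak G^0,\mathfrak G^1$ without auto-concurrency such that $\mathfrak G^0\sim_{\mathbb L_\mu}\mathfrak G^1$ but not $\mathfrak G^0\hp\mathfrak G^1$.
\end{prop}
\begin{proof}
For each \emph{letter} $x\in\{a,b,c\}$, the net $\mathfrak G^\varepsilon$ has a marked place, which is the only input of two transitions $x_0,x_1$ labelled $x$. For each \emph{pair} $xy\in\{ab,bc,ca\}$ and all bits $i,j$, it has a transition labelled $xy$ with no outputs. The \emph{parity} of this transition is $i+j$, plus $\varepsilon$ if $xy=ab$. It has one input place of its own filled by $x_i$, and another filled by $y_j$. If its parity is odd, it has a third, filled by both transitions of the remaining letter.

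These nets are acyclic, safe and free-choice, and each label occurs at most once in a run. Every maximal configuration contains three pair events, whose parities sum to $\varepsilon$. So the number of events with three causes is even in $\mathfrak G^0$ and odd in $\mathfrak G^1$. Hence the nets are not hp bisimilar.

Relate two firing sequences if they have the same sequence of labels and, once two letters have occurred, the pair transitions determined by the first two letters have the same parity. We check that every transition enabled after one sequence has an equally labelled reply after the other, which keeps the sequences related and has the same dependence on the last transition.

A letter is independent of any transition that can fire just before it. The second letter is answered so that the parities agree, and the other letters are answered arbitrarily. When exactly two letters have occurred, their pair transition is enabled iff it is even and has not yet fired, and then it depends on the last transition. When all three have occurred, every pair label not yet used is enabled. Immediately after the third letter, the two pair transitions involving that letter depend on it, and the remaining one does so iff it is odd. After a pair transition, all enabled transitions are independent of it. In each case the two nets agree.

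Finally, two enabled transitions are independent iff their labels differ. So a maximal independent set contains one transition for each enabled label, and the replies to its members form such a set in the other net. By induction on formulae, related sequences satisfy the same formulae, both with the full sets of enabled transitions and with maximal independent sets matched in this way.
\qed
\end{proof}

Both conjectures are therefore false. The example applies equally to the causal fragment $\mathcal L^c_\mu$. So the theorem called ``Full logical definability'' in \cite{gut}, which equates the equivalence of that fragment with hpb on all $\Xi$-systems, does not hold as stated there. None of our proofs uses it.

\section{Discussion and Related Work}\label{rel}

Our results relate to three topics: undecidability in partial order models, classes on which hhpb is tractable, and the structure of free-choice nets.

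{\bf Undecidability.} Jurdzi\'nski, Nielsen and Srba \cite{jns} proved that hhpb is undecidable for finite safe nets in general, by way of domino games and counter machines. We take from them the idea that Adam can walk along two concurrent chains of events by backtracking. Gimbert's proof that distributed games with causal memory are undecidable \cite{gim} also enforces local constraints through concurrent checks, and it influenced our use of overlapping cells. Reading the defender's answers as differences of hidden bits, subject to parity constraints, is the device of Cai, F\"urer and Immerman \cite{cfi}. What is needed in addition for live free-choice nets is the observation of choices through causal patterns, and a game in which Eve survives arbitrarily many questions left on the board.

{\bf Decidable cases.} Fr\"oschle and Hildebrandt \cite{fh} showed that bounding the depth of backtracking gives a strict hierarchy of decidable equivalences. By Corollary \ref{nocoin}, no level of it reaches hhpb on either of our classes. On Basic Parallel Processes, which cannot synchronise, hhpb is decidable in polynomial time \cite{fl}. Gorrieri and Lanese \cite{gl} approach hhpb from the other side, through finer equivalences that are decidable and stable under backtracking.

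{\bf Free choice.} The closest earlier work is Fr\"oschle's \cite{frothesis,froipl}. She disproved the conjecture that hpb and hhpb coincide in the absence of confusion. Theorem \ref{second} strengthens this separation to undecidability. She also proved coincidence for a subclass of the live, strictly state machine decomposable free-choice systems. Theorem \ref{main} shows that her result cannot extend to all live and safe free-choice nets. We do not claim that our nets are strictly state machine decomposable. The uniqueness of blocking markings, mentioned in the introduction, is due to Gaujal, Haar and Mairesse \cite{ghm}. It motivated our construction but is not used in the proofs.

\section{Concluding Remarks}\label{conc}

We have shown that the undecidability of hhpb does not depend on confusion. It persists for safe free-choice nets without auto-concurrency. It also persists for safe free-choice nets that are connected, live and reversible, provided that auto-concurrency is allowed. In the latter case the two sides meet at a single rendezvous, and the data that Eve must preserve are visible only in the causal order.

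The two theorems have different hypotheses, and we make no claim about nets that are both live and free of auto-concurrency. Our reductions also rely on loops in which each choice is concurrent with the next. They do not cover sound free-choice workflow nets, for which the decidability of hhpb in the presence of auto-concurrency is a natural next question.

\end{document}
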